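\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{tikz,booktabs,paralist,fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Vor}{\mathrm{Vor}}
\newcommand{\rVor}{\mathrm{rVor}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{How Many Players Force a Nash Equilibrium\\ in Temporal Voronoi Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the temporal Voronoi game, each of $k$ players picks one of the $n$ vertices of a temporal graph and wins the vertices that she reaches strictly first. In the reverse game, she wins the vertices that reach her strictly first. Neither game needs to have a pure Nash equilibrium. For all $k\ge3$ and all $n$, we determine whether the number of players alone guarantees one. In the classic game it does if and only if $k\ge\lfloor 2n/3\rfloor$, and in the reverse game if and only if $k\ge n-2$. If new edges appear in at most $\lambda\ge 1$ time steps, then the exact condition for the reverse game becomes $n-k\le\max\{2,\lceil n/(\lambda+2)\rceil\}$. For a fixed underlying graph with path partition number $\pi$, the reverse game has an equilibrium whenever $k\ge\max\{2,n-\pi\}$, while for a suitable timing of the edges it has none for $n/2<k<n-2\pi$. The guaranteed equilibria can be computed in polynomial time. Deciding existence is NP-complete once the guaranteed ratio $k/n$ is any constant below $2/3$ (classic game) or below $(\lambda+1)/(\lambda+2)$ (reverse game, fixed $\lambda$).
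\end{abstract}

\section{Introduction}

Voronoi games describe competitors who each occupy a vertex of a network and attract the vertices that are closest to them. Boehmer et al.~\cite{BFHLNR21} carried these games over to temporal graphs, whose edges change over time, by measuring closeness with earliest arrival times. Such distances have a direction, so there are two games. In the \emph{classic} game, travel starts at the players. In the \emph{reverse} game of Pawlowski and Froese~\cite{PF24}, it ends there. For two players, both games can lack a pure Nash equilibrium on very simple temporal graphs.

Pawlowski and Froese point to one mechanism that separates the games. In the classic game a player can \emph{catch up} with another one who is waiting for an edge, and from then on they arrive together. The reverse game has no such effect, and they suggest that this makes it the simpler one to analyze. They also raise the case of more than two players.

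With at least as many players as vertices, both games trivially have an equilibrium. We ask how much of this stability is left when some vertices stay unoccupied: \emph{how many players force an equilibrium on every temporal graph with $n$ vertices, and does the direction of travel matter?} It does, and catching up turns out to be a stabilizing force. In the classic game, a third of the vertices may stay unoccupied, exactly as on static graphs. In the reverse game, three unoccupied vertices can already be too many.

\paragraph*{Related Work.}
The existence results of \cite{BFHLNR21,PF24} concern two players. Among them, Pawlowski and Froese prove that monotonically shrinking threshold graphs and complete multipartite graphs have equilibria because the first layer settles the outcome. Our safe sets (Section~\ref{sec:safe}) grow out of this observation.

On static graphs, the closest work is by Bulteau, Froese, and Talmon~\cite{BFT16}, who study the competitive diffusion game of Alon et al.~\cite{AFPT10}. They ask for the least order of a graph without an equilibrium for $k$ players, and for $k\ge3$ they bound it from above by giving a tree on $\lfloor 3k/2\rfloor+2$ vertices. Our static counterexample (Lemma~\ref{lem:static}) is the Voronoi counterpart of their theorem. The constant $2/3$ is also familiar from total domination. Cockayne, Dawes, and Hedetniemi~\cite{CDH80} showed that a connected graph on $n\ge3$ vertices has a total dominating set of size at most $2n/3$, and the bound is attained by attaching a path with two vertices to every vertex of a connected graph. Lemma~\ref{lem:main} is a temporal extension of their theorem, and our counterexamples are modeled on these extremal graphs.

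Static Voronoi games with many players have mostly been studied under the rule that tied vertices are shared~\cite{DT07,MMPS08,EHNSTT18}. For that rule, D\"urr and Thang~\cite{DT07} proved that deciding existence is NP-hard. Existence results for large location games, such as those of N\'u\~nez and Scarsini~\cite{NS16} and Frongillo et al.~\cite{FHMT26}, apply when there are more players than locations. We keep the rule of \cite{BFHLNR21,PF24}, under which nobody wins a tied vertex, and we consider fewer players than vertices.

\paragraph*{Our Contributions.}
For $k\ge 3$ players, we find the exact number of vertices that may stay unoccupied without endangering the existence of an equilibrium (see Table~\ref{tab:results}). For the classic game it is $\lceil n/3\rceil$, no matter how the graph changes. For the reverse game it is $\max\{2,\lceil n/(\lambda+2)\rceil\}$, where $\lambda\ge 1$ bounds the number of \emph{birth steps}, that is, of time steps in which some edge appears for the first time. Thus, vanishing edges do not affect the threshold of either game, and new edges affect only that of the reverse game. All counterexamples are static or monotonically growing trees.

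Both positive results come from one polynomial-time construction, which partitions the graph into paths and leaves at least as many vertices unoccupied as there are paths. Catching up keeps these paths at three vertices, whereas in the reverse game they may have $\lambda+2$. Paths are the right objects also for each single underlying graph with path partition number $\pi$. For $k>n/2$ and $k\ge 2$, the reverse game always tolerates $\pi$ unoccupied vertices, and under a suitable timing it never tolerates more than $2\pi$ (Theorem~\ref{thm:fixed}). Moreover, deciding existence is NP-complete just below the limiting densities $2/3$ and $(\lambda+1)/(\lambda+2)$ (Theorem~\ref{thm:np}). As a by-product, the bound of Bulteau, Froese, and Talmon is tight for every $k\ge3$ (Corollary~\ref{cor:diff}).

\begin{table}[t]
\centering\small
\def\arraystretch{1.3}
\caption{Overview of results. For $k\ge3$, all $n$-vertex temporal graphs of the given kind have a Nash equilibrium for $k$ players if and only if $n-k$ is at most the entry. The first column also holds for arbitrary temporal graphs.}
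\label{tab:results}
\vspace{6pt}
\begin{tabular}{llll}
\toprule
 & \textbf{Temporally} & \textbf{Monotonically} & \textbf{Monotonically}\\
 & \textbf{connected} & \textbf{growing} & \textbf{shrinking}\\
\midrule
Classic (Theorem~\ref{thm:classic}) & $\lceil n/3\rceil$ & $\lceil n/3\rceil$ & $\lceil n/3\rceil$\\
Reverse (Theorems~\ref{thm:shrink}, \ref{thm:reverse}) & $2$ & $2$ & $\lceil n/3\rceil$\\
\quad with at most $\lambda\ge1$ birth steps & $\max\{2,\lceil \frac{n}{\lambda+2}\rceil\}$ & $\max\{2,\lceil \frac{n}{\lambda+2}\rceil\}$ & $\lceil n/3\rceil$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Organization of the Paper.}
Section~\ref{sec:prel} contains the definitions and two basic lemmas, and Section~\ref{sec:safe} constructs the equilibria. The thresholds are derived in Section~\ref{sec:rVor} for the reverse game and in Section~\ref{sec:Vor} for the classic game. Section~\ref{sec:conc} lists open problems.

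\section{Preliminaries}\label{sec:prel}

We write $[a]\coloneqq\{1,\dots,a\}$. The \emph{path partition number} $\pi(G)$ of a graph $G$ is the least number of vertex-disjoint paths that contain all its vertices. A single vertex counts as a path.

\paragraph*{Temporal Graphs.}
A \emph{temporal graph} $\Gg=(V,(E_t)_{t\ge1})$ has $n\coloneqq|V|$ vertices and an edge set $E_t$ for each step $t$. The sequence is constant from some step on, and the first such step is the \emph{lifetime}. Algorithms receive the edge sets up to the lifetime. The \emph{underlying graph} is $\Gg_\downarrow\coloneqq(V,\bigcup_tE_t)$. A \emph{temporal walk} traverses edges at strictly increasing steps at which they are present. For $u\ne v$, let $\td(u,v)$ be the earliest step at which such a walk from $u$ arrives at $v$, or $\infty$ if there is none. Let $\td(v,v)\coloneqq0$.

We call $\Gg$ \emph{temporally connected} if $\td$ is finite everywhere, \emph{monotonically growing} if $E_t\subseteq E_{t+1}$ for all $t$, \emph{monotonically shrinking} if $E_t\supseteq E_{t+1}$ for all $t$, and \emph{static} if all $E_t$ are equal. A monotonically growing tree is temporally connected. An edge is \emph{born} at the first step at which it is present, and such a step is a \emph{birth step}. The number of birth steps is at most the lifetime, and it is at most one if $\Gg$ is monotonically shrinking.

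\paragraph*{(Reverse) Temporal Voronoi Games.}
Put $d(v,p)\coloneqq\td(p,v)$ in the classic game $\Vor(\Gg,k)$ and $d(v,p)\coloneqq\td(v,p)$ in the reverse game $\rVor(\Gg,k)$. We always assume $k\ge2$. Each player $i\in[k]$ chooses a position $p_i\in V$ and \emph{wins} the vertices $v$ with $d(v,p_i)<d(v,p_j)$ for all $j\ne i$. These vertices form her \emph{cell}, and their number is her payoff. A profile is a (pure) \emph{Nash equilibrium} if no player can increase her payoff by moving alone. On static graphs the two games coincide.

Players who share a position win nothing. Hence, for $k\ge n$, every profile that occupies all vertices is an equilibrium. For $k<n$, the positions in an equilibrium are distinct. We therefore describe profiles by sets $S\subseteq V$ with $|S|=k$, and we call the vertices outside $S$ \emph{free}.

\paragraph*{Covered Vertices.}
Let $t(v)$ be the first step at which $v$ has an incident edge, with $t(v)\coloneqq\infty$ if $v$ is isolated in $\Gg_\downarrow$. The neighbors of $v$ at step $t(v)$ are its \emph{first neighbors}. In both games, $d(v,u)\ge t(v)$ for all $u\neq v$, with equality if $u$ is a first neighbor of $v$. We say that $u\ne v$ \emph{covers} $v$ if $d(v,u)=t(v)$, and that $v$ is \emph{covered} if some vertex of $S$ covers it. Isolated vertices are always covered. In the reverse game, any other vertex can only be covered by its first neighbors. The same holds in the classic game if $t(v)=1$.

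\begin{lemma}\label{lem:move}
In either game, suppose that all free vertices are covered, and let $U$ be the cell of the player on $s\in S$. Then $U$ consists of $s$ and the free vertices covered by $s$ and by no other vertex of $S$. If she improves by moving to $x$, then $x\notin U$ and her new cell is $U\cup\{x\}$.
\end{lemma}

\begin{proof}
The first claim holds because $t(v)$ is the least possible value of $d(v,u)$ for $u\ne v$. Every vertex outside $U\cup\{x\}$ is occupied or covered by another player, so she does not win it after the move. Thus her new cell is contained in $U\cup\{x\}$, and it has more than $|U|$ vertices.
\end{proof}

\begin{lemma}\label{lem:covered}
In either game, let $S$ be a Nash equilibrium in which some player has payoff~$1$. Then all free vertices are covered. In particular, this holds if $|S|>n/2$.
\end{lemma}

\begin{proof}
Let $v$ be free and not covered. Then $v$ has a first neighbor $w$, and $w$ is free. The player with payoff $1$ can move to $w$ and win both $w$ and $v$, a contradiction. If $|S|>n/2$, then such a player exists because the cells are disjoint and nonempty.
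\end{proof}

\section{Safe Sets}\label{sec:safe}

By Lemma~\ref{lem:move}, a set that covers all vertices, including its own, is an equilibrium. This condition is too strong for us. If the first layer is a perfect matching, then it forces $S=V$. We therefore treat such matched pairs as single objects.

A \emph{couple} is a set of two vertices each of which is the only first neighbor of the other. Couples are pairwise disjoint. A \emph{single} is a set $\{v\}$ where $v$ lies in no couple. Couples and singles are called \emph{units}, and they partition $V$. The \emph{level} $\ell(X)$ of a unit $X$ is the first step at which an edge with exactly one endpoint in $X$ is present, or $\infty$ if there is no such step. The edges of this kind that are present at step $\ell(X)$ are the \emph{exits} of $X$. We record three immediate facts.
\begin{compactitem}
\item Every finite level is a birth step.
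\item A single $\{v\}$ has level $t(v)$, and a couple $\{a,b\}$ has level greater than $t(a)=t(b)$.
\item In both games, $d(u,x)\ge\ell(X)$ for all $u\in X$ and $x\notin X$.
\end{compactitem}

A unit is \emph{late} if one of its exits leads to a unit of smaller level. It is \emph{guarded} by $S$ if its level is $\infty$ or the outer endpoint of one of its exits is in $S$. A couple is \emph{full} if it is contained in $S$. The set $S$ is \emph{safe} if it meets every couple and guards all units except possibly the full couples. It is \emph{weakly safe} if it meets every couple and guards all units except possibly the full couples and the late units. Both properties pass to supersets of $S$.

\begin{lemma}\label{lem:safe}
Let $|S|=k\ge2$. If $S$ is safe, then it is a Nash equilibrium of both $\Vor(\Gg,k)$ and $\rVor(\Gg,k)$. If $S$ is weakly safe, then it is a Nash equilibrium of $\Vor(\Gg,k)$.
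\end{lemma}

\begin{proof}
We first show that every unit $X$ other than a full couple satisfies
\begin{equation}\label{eq:shield}
d(u,s')\le\ell(X)\quad\text{for some $u\in X$ and some $s'\in S\setminus X$.}
\end{equation}
This is clear if $X$ is guarded; for $\ell(X)=\infty$, note that $S\setminus X\ne\emptyset$. It remains to consider late units in the classic game, where we use induction on the level. Let $\{u,w\}$ be an exit of $X$ with $w$ in a unit $Y$ of smaller level. There is an $s'\in S$ with $\td(s',w)\le\ell(Y)$. Indeed, if $Y$ is a couple, then we take $s'\in S\cap Y$, and if $Y$ is a single, then we use \eqref{eq:shield} for $Y$. No walk leaves $X$ before step $\ell(X)>\ell(Y)$, so $s'\notin X$. A walk from $s'$ can wait at $w$ and take the exit at step $\ell(X)$, which proves \eqref{eq:shield}.

By \eqref{eq:shield}, the vertex of every single is covered. A free vertex of a couple is covered by its partner, and so is each vertex of a full couple. In particular, Lemma~\ref{lem:move} applies. A player whose own position is covered loses it when she moves, so she cannot improve. Any other player sits in a couple $X$ whose second vertex is free, and she wins all of $X$. To improve, she would have to move to some $x\notin X$ and keep all of $X$. But \eqref{eq:shield} gives $d(u,s')\le\ell(X)\le d(u,x)$ for some $u\in X$ and another player's position $s'$.
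\end{proof}

The induction above is the only place where we use catching up. The next lemma shows how much it saves.

\begin{lemma}\label{lem:main}
Let $\Gg$ be a temporal graph with at most $\lambda\ge1$ birth steps. In polynomial time, one can compute
\begin{compactenum}[(a)]
\item a weakly safe set $S$ and a partition of $V$ into at most $|V\setminus S|$ paths of $\Gg_\downarrow$ with at most $3$ vertices each, and
\item a safe set $S$ and a partition of $V$ into at most $|V\setminus S|$ paths of $\Gg_\downarrow$ with at most $\lambda+2$ vertices each, where $|V\setminus S|\ge2$ if $n\ge4$.
\end{compactenum}
\end{lemma}

\begin{proof}
A unit of level $\infty$ is a connected component of $\Gg_\downarrow$. We leave one of its vertices free, put the other one (if any) into $S$, and take the unit as one of the paths. From now on, we only consider units of finite level.

\emph{Step 1: A forest of units.} An exit of a unit $X$ leads to a unit of level at most $\ell(X)$. If the two levels are equal, then the edge is an exit of both units. Let $F$ be the graph on the units in which two units are adjacent if they share an exit. We select parent edges as follows.

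Each late unit selects an exit to a unit of smaller level. In a component of $F$ that contains late units, we take a spanning forest with exactly one late unit per tree, and every other unit selects a shared exit towards the late unit of its tree. Now consider a component without late units. All exits of its units stay inside it, so it has at least two units. It does not consist of just two singles, since their vertices would form a couple. We take a spanning tree and root it at a couple if there is one, and otherwise at a single with at least two neighbors in the tree. The other units select shared exits towards the root.

This yields a rooted forest on the units. For a non-root unit $X$, write its parent edge as $\{\inn(X),\out(X)\}$ with $\inn(X)\in X$. This edge is an exit of $X$. If $X$ is late, then its parent has a smaller level. If $X$ is not late, then the edge is also an exit of the parent. Every root is a couple with at least one non-late child or a single with at least two non-late children.

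\emph{Step 2: Choosing $S$.} Initially, no vertex is marked. We process the units, children before parents. If the current unit $X$ has an unmarked vertex, then we leave one such vertex free, choosing one different from $\inn(X)$ if possible. All other vertices of $X$ go into $S$. Call $X$ \emph{content} if
\begin{compactitem}
\item $X$ is a full couple, or
\item $X$ has a non-late child $Y$ with $\inn(Y)\in S$, or
\item $X$ is late and we are proving (a).
\end{compactitem}
If $X$ is neither content nor a root, then we call it \emph{active} and mark $\out(X)$.

All marked vertices end up in $S$. Hence active units are guarded, and so are the units that are content for the second reason. Also, $S$ meets every couple. Thus, only the roots that are not content may violate the required kind of safety.

\emph{Step 3: The paths.} Define a partial successor map $\sigma$ on the vertices. For each active unit $X$, put $\sigma(\inn(X))\coloneqq\out(X)$. For each couple with two unmarked vertices, let $\sigma$ map its free vertex to the other one. The two rules do not conflict, because in the second case the free vertex of a non-root couple $X$ is not $\inn(X)$. The values of $\sigma$ are exactly the vertices of $S$. Further, $\sigma$ has no cycle, since each step either starts at a free vertex or goes to the parent unit. So the \emph{chains} $z,\sigma(z),\sigma^2(z),\dots$ that start at the free vertices $z$ are paths of $\Gg_\downarrow$, and together they contain all vertices.

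Let $v_0,v_1,\dots,v_r$ be a chain. For $1\le i\le r-1$ we have $v_i\in S$, so $v_i=\inn(X_i)$ and $v_{i+1}=\out(X_i)$ for an active unit $X_i$. For $1\le i\le r-2$, the parent $X_{i+1}$ of $X_i$ is not content although $\inn(X_i)\in S$. Therefore $X_i$ is late. In (a), late units are never active, so $r\le2$. In (b), we obtain $\ell(X_1)>\dots>\ell(X_{r-1})$, so $r-1\le\lambda$. Hence a chain has at most $3$ or $\lambda+2$ vertices, respectively.

Two chains that meet agree from there on. We order the chains and cut each one just before its first vertex that lies on an earlier chain. This partitions the vertices into paths, one for each free vertex.

\emph{Step 4: Repairing the roots.} Let $R$ be a root that is not content, and let $Y$ be a non-late child of $R$. Then $\inn(Y)$ is free, and by the choice in Step~2, any other vertex of $Y$ is marked. So the chain that starts at $\inn(Y)$ lies in $\{\inn(Y)\}\cup R$.
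\begin{compactitem}
\item If $R$ is a couple, then it is not full and has a free vertex, whose chain lies in $R$. Put $Q\coloneqq R\cup\{\inn(Y)\}$.
\item If $R$ is a single, then it has a second non-late child $Y'$, to which the same observations apply. Put $Q\coloneqq R\cup\{\inn(Y),\inn(Y')\}$.
\end{compactitem}
In both cases, $Q$ is the vertex set of a path with three vertices, and it contains two of our paths entirely. We replace these two paths by $Q$ and delete the vertices of $R$ from all other paths. They remain paths or become empty, since a chain never leaves $R$. We also add $\inn(Y)$ to $S$, which guards $R$. This removes one free vertex and at least one path. Repairs at different roots take place in different trees. After all repairs, $S$ and the paths have the required properties.

Finally, suppose that $n\ge4$ and at most one vertex is free. Then the partition has just one path, which has at least four vertices. So there is no unit of level $\infty$, and no repair took place. Consider a tree of the forest. Each of its leaves contains a free vertex. If the root has at least two children, then there are two leaves. Otherwise, the root is a couple with just one child, so it has an unmarked vertex and thus a free vertex of its own. In both cases two vertices are free, a contradiction.
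\end{proof}

\section{Reverse Temporal Voronoi Games ($\rVor$)}\label{sec:rVor}

Our counterexamples on trees are built from the following gadget (see Figure~\ref{fig:comb}). Fix steps $1=\theta_1<\theta_2<\cdots$. An \emph{arm of length $s\ge1$} in a monotonically growing temporal graph is an induced path $c_0,c_1,\dots,c_{s+1}$ of the underlying graph with the following properties.
\begin{compactitem}
\item The edge $\{c_{i-1},c_i\}$ is born at step $\theta_i$ for $i\in[s]$, and $\{c_s,c_{s+1}\}$ is born at step $1$.
\item Only $c_0$ has neighbors outside the arm. It has at least one, and the edges to them are born at step $1$.
\item If $s\ge2$, then $\theta_2\ge3$ and $\theta_s\ge\theta_{s-1}+3$.
\end{compactitem}
For $s=1$, we also allow the arm to contain several copies of the leaf $c_2$. A \emph{comb} consists of at least two disjoint arms whose vertices $c_0$ are joined to form a path. Unless stated otherwise, we use $\theta_i\coloneqq3i-2$.

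\begin{figure}[t]
\centering
\begin{tikzpicture}[xscale=1.7,yscale=1.1,
  v/.style={circle,draw,thick,fill=gray!7,inner sep=1pt,minimum size=17pt,font=\small},
  l/.style={font=\small}]
\foreach \i in {0,...,4} \node[v] (a\i) at (\i,2) {$c_{\i}$};
\foreach \i in {0,...,3} \node[v] (b\i) at (\i,1) {$c_{\i}$};
\foreach \i in {0,...,2} \node[v] (d\i) at (\i,0) {$c_{\i}$};
\draw[very thick] (a0) -- node[l,left]{1} (b0) -- node[l,left]{1} (d0);
\draw[very thick] (a0) -- node[l,above]{1} (a1) -- node[l,above]{4} (a2)
  -- node[l,above]{7} (a3) -- node[l,above]{1} (a4);
\draw[very thick] (b0) -- node[l,above]{1} (b1) -- node[l,above]{4} (b2)
  -- node[l,above]{1} (b3);
\draw[very thick] (d0) -- node[l,above]{1} (d1) -- node[l,above]{1} (d2);
\end{tikzpicture}
\caption{A comb with arms of lengths $3$, $2$, and $1$. Each edge is present from the indicated step on.}
\label{fig:comb}
\end{figure}

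\begin{lemma}\label{lem:arm}
Let $S$ be a Nash equilibrium of the reverse game in which all free vertices are covered. Then every arm of length $s$ contains at least $s+1$ players.
\end{lemma}

\begin{proof}
Suppose that an arm contains at most $s$ players. Let $Z$ consist of $c_s$ and $c_{s+1}$, including all copies. Since $c_{s+1}$ is occupied or covered, $Z$ contains a player. For $1\le i\le s-1$, the only first neighbor of $c_i$ is $c_{i-1}$. If $s\ge2$, then $Z$ is a couple. We pick a free vertex $c_g$ and a player $P$, and we let $B$ be the cell of $P$ without $c_g$. Lemma~\ref{lem:move} tells us what $B$ can contain.
\begin{compactenum}[(i)]
\item If $c_{s-1}$ is free and $Z$ contains exactly one player, then let $g\coloneqq s-1$ and let $P$ be this player. Here $B\subseteq Z$.
\item Otherwise, $Z\cup\{c_{s-1}\}$ contains at least two players, so one of $c_0,\dots,c_{s-2}$ is free. Let $c_g$ be the last of these that is free. Then $c_{g+1}$ cannot be covered, so it is occupied by a player $P$. Here $B\subseteq\{c_{g+1},c_{g+2}\}$, and by the choice of $g$ we have $c_{g+2}\in B$ only if $g+2=s-1$.
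\end{compactenum}
If $P$ does not win $c_g$, then put $y\coloneqq c_g$. If she does, then $g=0$ and all neighbors of $c_0$ outside the arm are free. In this case, let $y$ be one of them. We claim that after moving to $y$, she wins $B\cup\{c_g,y\}$, which strictly contains her old cell.

Let $v\in B\cup\{c_g\}$, and let $p$ be the position of another player. First, suppose that $p$ is not an arm vertex of index greater than $g$. Then every walk from $v$ to $p$ visits $c_g$. If $y=c_g$, this gives $\td(v,p)>\td(v,y)$. If $y\ne c_g$, then $p$ is not adjacent to $c_0$, so $\td(v,p)\ge\td(v,c_0)+2>\td(v,y)$.

Second, suppose that $p=c_i$ with $i>g$. Then we are in case (ii), and $i\ge g+2$.
\begin{compactitem}
\item If $v=c_g$, then $\td(v,y)\le1<\td(v,p)$.
\item If $v=c_{g+1}$, then $\td(v,p)\ge\theta_{g+2}$. On the other hand, $\td(v,y)=\theta_{g+1}$ if $y=c_g$, and otherwise $g=0$ and $\td(v,y)=2<\theta_2$.
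\item If $v=c_{g+2}=c_{s-1}$, then $p\in Z$ and $\td(v,y)\le\theta_{s-1}+2<\theta_s\le\td(v,p)$.
\end{compactitem}
So $P$ can improve, a contradiction.
\end{proof}

\subsection{Monotonically Shrinking Graphs}

We start with static trees, for which the two games are the same. Note that $k<\lfloor2n/3\rfloor$ is equivalent to $n\ge\lfloor3k/2\rfloor+2$ and to $n-k>\lceil n/3\rceil$.

\begin{lemma}\label{lem:static}
If $3\le k<\lfloor2n/3\rfloor$, then there is a static tree on $n$ vertices without a Nash equilibrium for $k$ players.
\end{lemma}

\begin{proof}
Let $T_0$ be the comb with $m\coloneqq\lceil k/2\rceil\ge2$ arms of length $1$. If $k$ is even, then we also attach a pendant path with two new vertices to the vertex $c_0$ of the first arm. Thus $T_0$ has $\lfloor3k/2\rfloor+2$ vertices. We add copies of the leaf $c_2$ to the first arm until the tree has $n$ vertices. Suppose that $S$ is an equilibrium.

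If some player has payoff $1$, then all free vertices are covered by Lemma~\ref{lem:covered}. By Lemma~\ref{lem:arm}, each arm contains two players. For even $k$, the pendant path contains another one, as its leaf is occupied or covered. These are $k+1$ players, which is impossible.

So all payoffs are at least $2$. Cells in a static tree are connected. Hence a player on a leaf of the first arm wins $c_1$, and there is at most one such player. After renaming these leaves, we have $S\subseteq V(T_0)$. A player who wins an added leaf also wins $c_1$ and therefore $c_2$. Consequently, every player wins at least two vertices of $T_0$. Now $2k\le\lfloor3k/2\rfloor+2$ forces $m=2$ and holds with equality. The cells thus induce the unique perfect matching of $T_0$, which contains the edge between the two vertices $c_0$. One of these two vertices is free. Its arm contains just one player, whose cell lies in the arm and misses $c_0$. By moving to $c_0$ she wins the whole arm, a contradiction.
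\end{proof}

\begin{theorem}\label{thm:shrink}
Let $k\ge3$. There is a Nash equilibrium in $\rVor(\Gg,k)$ for all monotonically shrinking temporal graphs $\Gg$ on $n$ vertices if and only if $k\ge\lfloor2n/3\rfloor$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:main}(b) with $\lambda=1$ gives a safe set with at least $\lceil n/3\rceil$ free vertices. For $\lfloor 2n/3\rfloor\le k<n$, we extend it to $k$ vertices and apply Lemma~\ref{lem:safe}. The converse is Lemma~\ref{lem:static}.
\end{proof}

\subsection{Arbitrary and Monotonically Growing Graphs}

As soon as edges may be born at different steps, the reverse game needs more players.

\begin{theorem}\label{thm:reverse}
Let $k\ge3$ and $\lambda\ge1$. There is a Nash equilibrium in $\rVor(\Gg,k)$ for all temporal graphs $\Gg$ with $n$ vertices and at most $\lambda$ birth steps if and only if
\[
n-k\le\max\Bigl\{2,\Bigl\lceil\frac{n}{\lambda+2}\Bigr\rceil\Bigr\}.
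\]
If the inequality holds, then a common equilibrium of $\rVor(\Gg,k)$ and $\Vor(\Gg,k)$ can be computed in polynomial time. If it fails, then some monotonically growing tree is a counterexample. In particular, without a bound on the number of birth steps, the exact condition is $k\ge n-2$.
\end{theorem}

\begin{proof}
We may assume $n>k$, so $n\ge4$. Lemma~\ref{lem:main}(b) gives a safe set with at least $\max\{2,\lceil n/(\lambda+2)\rceil\}$ free vertices. If the inequality holds, then we extend this set to $k$ vertices and apply Lemma~\ref{lem:safe}.

Suppose that the inequality fails. If $n-k>\lceil n/3\rceil$, then we use Lemma~\ref{lem:static}. Otherwise, $j\coloneqq n-k-1$ satisfies $j\ge2$ and $3j<n\le j(\lambda+2)$. An arm of length $s$ has $s+2$ vertices, so there is a comb with $n$ vertices and $j$ arms of lengths at most $\lambda$. It has at most $\lambda$ birth steps. Since $n\ge3j+1>2j+2$, we have $k>n/2$. By Lemmas~\ref{lem:covered} and~\ref{lem:arm}, an equilibrium has at most one free vertex per arm. But $j+1$ vertices are free.
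\end{proof}

For large lifetime $\tau$, it follows that the tolerated fraction of free vertices is asymptotically $1/\tau$.

\begin{corollary}\label{cor:lifetime}
For temporal graphs of lifetime at most $\tau$, the reverse game has a Nash equilibrium whenever $k\ge2$ and $n-k\le n/(\tau+2)$. If $\tau\ge6$, then for infinitely many $n$ there is a monotonically growing tree of lifetime $\tau$ on which it has none for $n-k=n/(\tau-1)+1$.
\end{corollary}

\begin{proof}
The first claim follows from Lemmas~\ref{lem:safe} and~\ref{lem:main}(b) with $\lambda=\tau$. For the second, take a comb with $j\ge2$ arms of length $s\coloneqq\tau-3$, where $\theta_i\coloneqq i+1$ for $2\le i<s$ and $\theta_s\coloneqq\tau$. It has $n=j(\tau-1)$ vertices, and $k=n-j-1>n/2$. Lemmas~\ref{lem:covered} and~\ref{lem:arm} exclude an equilibrium.
\end{proof}

\subsection{A Fixed Underlying Graph}

The paths in Lemma~\ref{lem:main} reflect a real obstruction. For every underlying graph, they determine the tolerated number of free vertices up to a factor of two, as long as more than half of the vertices are occupied.

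\begin{theorem}\label{thm:fixed}
Let $G$ be a graph on $n$ vertices.
\begin{compactenum}[(a)]
\item If $\Gg_\downarrow=G$ and $k\ge\max\{2,n-\pi(G)\}$, then $\rVor(\Gg,k)$ has a Nash equilibrium.
\item There is a monotonically growing temporal graph $\Gg$ with $\Gg_\downarrow=G$ such that $\rVor(\Gg,k)$ has no Nash equilibrium for any $k$ with $n/2<k<n-2\pi(G)$.
\end{compactenum}
\end{theorem}

\begin{proof}
(a) The safe set from Lemma~\ref{lem:main}(b) has at least $\pi(G)$ free vertices. Apply Lemma~\ref{lem:safe} to a superset of size $k$.

(b) Partition $G$ into $\pi(G)$ paths, and call a vertex \emph{lone} if it forms one of these paths by itself. On each path $v_1,\dots,v_m$, let the edge $\{v_{i-1},v_i\}$ be born at step $2i$. All other edges are born at step $2n+2$, and no edge disappears. For $m\ge2$, the only first neighbor of $v_1$ is $v_2$, and for $i\ge2$ the only first neighbor of $v_i$ is $v_{i-1}$. Let $S$ be an equilibrium with $n/2<|S|<n$. By Lemma~\ref{lem:covered}, all free vertices are covered.

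Let $v_g$ be a free inner vertex of a path. Then $v_{g+1}$ is occupied, and we claim that the player there wins a lone vertex. Otherwise, by Lemma~\ref{lem:move}, her cell is $\{v_{g+1}\}$ or $\{v_{g+1},v_{g+2}\}$. After moving to $v_g$, she wins $v_g$ and $v_{g+1}$. She also keeps $v_{g+2}$ if she had it, since the only other vertices that $v_{g+2}$ reaches by step $2g+5$ are $v_{g+1}$ and $v_g$. So she improves, and the claim follows.

Cells are disjoint, so there are at most as many free inner vertices as lone vertices. Every other free vertex is lone or is one of the two ends of a longer path. In total, at most $2\pi(G)$ vertices are free.
\end{proof}

\subsection{Complexity Below the Threshold}

Slightly below the density in Theorem~\ref{thm:reverse}, existence is hard to decide.

\begin{theorem}\label{thm:np}
Fix $\lambda\ge1$ and a rational number $\alpha<(\lambda+1)/(\lambda+2)$. Deciding whether $\rVor(\Gg,k)$ has a Nash equilibrium is NP-complete for monotonically growing temporal graphs with at most $\lambda$ birth steps and $k\ge\alpha n$. For $\lambda=1$ this holds on static graphs, and hence also for $\Vor(\Gg,k)$.
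\end{theorem}

\begin{proof}
Instances with $k\ge n$ are yes-instances, and otherwise an equilibrium can be verified in polynomial time. For hardness, let $(H,q)$ be an instance of \textsc{Vertex Cover} in which $H$ has an edge and $2\le q\le|V(H)|$. Let $H'$ be the static graph that consists of a clique on $V(H)$ and, for each edge of $H$, a new vertex adjacent to its two endpoints. Let $\Gg$ be the disjoint union of $H'$ and a comb with $j$ arms of length $\lambda$, and put $k\coloneqq q+j(\lambda+1)$. Since $n=|V(H')|+j(\lambda+2)$, some $j=O(|V(H')|)$ gives $k\ge\alpha n$ and $k>n/2$.

Suppose that there is an equilibrium. By Lemmas~\ref{lem:covered} and~\ref{lem:arm}, the comb contains at least $j(\lambda+1)$ players, and the at most $q$ players in $H'$ dominate $H'$. Replacing each occupied edge vertex by one of its endpoints yields a vertex cover of $H$ of size at most $q$.

Conversely, let $C$ be a vertex cover of size exactly $q$. Every vertex of $H'$ has a neighbor in $C$, and $H'$ has no couple, so $C$ is safe in $H'$. By Lemma~\ref{lem:main}(b), the comb has a safe set of size $j(\lambda+1)$. The union of the two sets is safe in $\Gg$, and it is an equilibrium by Lemma~\ref{lem:safe}.
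\end{proof}

\section{Temporal Voronoi Games ($\Vor$)}\label{sec:Vor}

In the classic game, the static trees of Lemma~\ref{lem:static} are already the worst case.

\begin{theorem}\label{thm:classic}
Let $k\ge3$. There is a Nash equilibrium in $\Vor(\Gg,k)$ for all temporal graphs $\Gg$ on $n$ vertices if and only if $k\ge\lfloor2n/3\rfloor$. If the inequality holds, then an equilibrium can be computed in polynomial time. If it fails, then some static tree is a counterexample.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:main}(a) gives a weakly safe set with at most $n-\lceil n/3\rceil=\lfloor2n/3\rfloor$ vertices. For $\lfloor2n/3\rfloor\le k<n$, we extend it to $k$ vertices and apply Lemma~\ref{lem:safe}. The converse is Lemma~\ref{lem:static}.
\end{proof}

The gap between the games is visible on a single path. If the path $v_1,\dots,v_n$ with $n\ge 3$ is timed as in the proof of Theorem~\ref{thm:fixed}(b), then $\{v_1,v_2\}$ is weakly safe. So the classic game has an equilibrium for every $k\ge2$, while the reverse game has none for $n/2<k\le n-3$. The next corollary shows that both general thresholds are attained on paths, cycles, grids, and cliques of suitable order.

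\begin{corollary}\label{cor:ham}
Let $G$ be a graph with a Hamiltonian path whose order $n\ge12$ is divisible by $6$. Let $k_0$ be the least number such that every monotonically growing temporal graph with underlying graph $G$ has a Nash equilibrium for all $k\ge k_0$. Then $k_0=2n/3$ in the classic game and $k_0=n-2$ in the reverse game.
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:classic} and~\ref{thm:reverse}. Theorem~\ref{thm:fixed}(b) excludes $k=n-3$ in the reverse game. For the classic game, cut the Hamiltonian path into blocks of six vertices. The path edges inside the blocks are born at step $1$ and all other edges at step $7$. Suppose that there is an equilibrium with $k=2n/3-1>n/2$. By Lemma~\ref{lem:covered}, every free vertex is adjacent to a player at step $1$, so each block contains at least two players. Each vertex is therefore reached from its own block by step $5$, also after a player moves within her block. Hence the players in each block form an equilibrium of the static path on six vertices. This path is a comb with two arms of length $1$, so it contains at least four players by Lemma~\ref{lem:arm}. Thus $k\ge2n/3$, a contradiction.
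\end{proof}

We close with the competitive diffusion game on static graphs~\cite{AFPT10}. There, each player colors her position, unless she shares it. In each round, an uncolored vertex that sees exactly one color among its neighbors takes this color, and one that sees several colors is removed. The payoff is the final number of vertices of one's own color. Bulteau, Froese, and Talmon~\cite[Theorem~5]{BFT16} proved that for every $k\ge3$ some tree on $\lfloor3k/2\rfloor+2$ vertices has no equilibrium for $k$ players. The static case of Lemma~\ref{lem:main}, which is essentially the total domination bound of~\cite{CDH80}, shows that this is optimal.

\begin{corollary}\label{cor:diff}
For $k\ge3$, the least order of a static graph on which the $k$-player competitive diffusion game has no Nash equilibrium is $\lfloor3k/2\rfloor+2$.
\end{corollary}

\begin{proof}
Occupying all vertices is an equilibrium if $n\le k$, so let $k<n\le\lfloor3k/2\rfloor+1$. By Lemma~\ref{lem:main}(b), there is a safe set $S$ of size $k$. Every non-isolated free vertex has a neighbor in $S$. So the player on $s$ colors the set $U$ that consists of $s$ and the free vertices whose only neighbor in $S$ is $s$. After a move to $x$, she colors a subset of $U\cup\{x\}$, since every other vertex is isolated, occupied by another player, or adjacent to one. If $s$ is isolated or has a neighbor in $S$, then she loses $s$ and does not improve. Otherwise, $s$ lies in a couple, which in a static graph is a component with two vertices, and $U$ is this component. She then either stays in $U$ or loses all of it.
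\end{proof}

\section{Conclusion}\label{sec:conc}

For at least three players, we determined how many of them force a Nash equilibrium in the two temporal Voronoi games. The classic game keeps the threshold of static graphs, because players who catch up protect late vertices at no cost. In the reverse game, the tolerated fraction of free vertices drops to $1/(\lambda+2)$ with $\lambda$ birth steps.

Some questions remain open. Our lower bounds need $k\ge3$, and we do not know the least order of a two-player counterexample in either game. With the lifetime $\tau\ge 6$ in place of $\lambda$, Corollary~\ref{cor:lifetime} places the tolerated fraction between $1/(\tau+2)$ and $1/(\tau-1)$, and the exact value is unknown. It would also be interesting to replace the factor of two in Theorem~\ref{thm:fixed} by an exact graph parameter. Finally, our equilibria rely on tied vertices being lost, so the thresholds under a rule that shares them need a separate analysis.

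\end{document}
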